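# Learning Linear Functions of Matrices with Multiplicative Updates in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Bylander (2011) showed that quadratic and linear multiplicative updates attain the loss bounds of the Exponentiated Gradient (EG) algorithm with a constant number of arithmetic operations per input, and without fixing the sum of the weights. We extend his theorems from vectors, that is, diagonal matrices, to arbitrary symmetric $n\times n$ matrices, keeping both the bounds and the linear running time. Our algorithm uses $O(n^2)$ amortized operations per trial, whereas matrix EG computes a matrix exponential on every trial. The constants of the quadratic update are preserved up to a factor $1+\epsilon$, and those of the linear update are preserved exactly. In particular, the square loss on noise-free data is $O(\ln n)$ for any number of trials. The bounds hold with high probability against an adaptive adversary, for regression and for classification. The running time relies on fast matrix multiplication.

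## 1. Introduction

This paper presents an online algorithm for learning linear functions of matrices, and analyzes its loss and its running time. The starting point is the pair of algorithms QMU and LMU (Bylander, 2011), which obtain the loss bounds of EG (Kivinen & Warmuth, 1997) by multiplying each weight by a quadratic or linear factor. Their analysis treats each coordinate separately, so in matrix terms it requires the instances to share an eigenbasis. We remove this requirement. The cost per trial remains proportional to the size of the instance.

Avoiding exponentiation saves a constant factor for vectors, but a power of $n$ for matrices. Matrix EG (Tsuda et al., 2005) and the matrix $p$-norm algorithm (Kakade et al., 2012) have extra loss logarithmic in $n$. However, they evaluate a matrix function on each trial, which for dense instances takes $O(n^3)$ operations, or about $n^{2.38}$ with fast multiplication. Gradient descent (Cesa-Bianchi et al., 1996) takes $O(n^2)$ operations, but its bound is linear in $n$. We know of no earlier algorithm that combines the square loss bound of the former with the running time of the latter, even up to logarithmic factors.

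We prove one inequality from which bounds for square loss, absolute loss and hinge loss all follow. The results are theoretical. The algorithm is randomized, its hidden constants are very large, and it offers no gain over QMU on vectors.

Most work on faster matrix updates concerns linear losses, for which Hazan et al. (2010) asked whether $O(n^2)$ time per trial suffices. Following Arora & Kale (2007), Allen-Zhu & Li (2017) and Carmon et al. (2019) predict with low-rank random sketches, using about $T^{1/4}$ matrix-vector products on each of $T$ trials. Repeatedly multiplying by linear factors, as in Oja's algorithm, can have linear regret (arXiv:2612.14446). A randomized version uses one product per trial and has expected regret $O(\sqrt{T\ln n\ln T})$ on sequences fixed in advance (arXiv:2612.21107).

These results do not give our square loss bounds. An unbiased prediction is enough for a linear loss, but square loss also charges its variance on every trial. For the extra loss to stay bounded, a typical prediction must be accurate to about $1/\sqrt T$.

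We obtain this accuracy with several known tools. Our sketch is a form of the Hutch++ trace estimator (Meyer et al., 2021; Persson et al., 2022). Arranging such sketches in a binary tree is due to Woodruff et al. (2022), building on Dharangutte & Musco (2021). Rounding the outputs and counting the possible interactions is a standard defense against adaptivity (Dwork et al., 2015; Ben-Eliezer et al., 2020). Our main new ingredient is Lemma 6, which extends Bylander's scalar inequalities to a block of noncommuting steps. It allows one sketch of an exponential to serve for about $\sqrt T$ trials.

## 2. Preliminaries

We write $\|A\|$, $\|A\|_F$ and $\|A\|_1$ for the spectral, Frobenius and trace norms, and $\preceq$ for the semidefinite order. For a matrix $F$, let $\rho(F)=FF^\top/\|F\|_F^2$, with $\rho(0)=0$.

On trial $t$, an algorithm receives a symmetric *instance* $\mathbf X_t\in\Re^{n\times n}$ with $\|\mathbf X_t\|\le X$, makes a *prediction* $\hat y_t$, and receives an *outcome* $y_t\in\Re$. An *adaptive adversary* may choose each instance and outcome using all predictions made so far. It does not see the algorithm's internal state. For a sequence $S$ of $T$ trials, $\mathrm{Loss}_2$ is the sum of $(y_t-\hat y_t)^2$, and $\mathrm{Loss}_1$ is the sum of $|y_t-\hat y_t|$.

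The *comparison class* $\mathcal C_U$ consists of all $\mathbf U\succeq0$ with $\operatorname{tr}\mathbf U\le U$, where $\mathbf U$ predicts $\operatorname{tr}(\mathbf U\mathbf X_t)$. Diagonal instances give exactly the setting of Bylander (2011). To cover arbitrary square instances $A$ and arbitrary comparators of trace norm at most $U$, use the instances $\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$.

We count exact real operations: arithmetic, comparisons, rounding, square roots and Gaussian draws, together with the few scalar exponentials and logarithms that set parameters and scales. Two $m\times m$ matrices can be multiplied in $O(m^{2.38})$ operations (Coppersmith & Winograd, 1990). An $m\times m$ matrix can be multiplied by an $m\times\lceil m^{0.6}\rceil$ matrix in $O(m^{2.17})$ operations (Huang & Pan, 1998). Splitting into submatrices gives the following for $K\le n$.

- **(M1)** A product with dimensions $n,n,K$, in any order, costs $O(n^2K^{0.38})$. One with dimensions $n,K,K$ costs $O(nK^{1.38})$.
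- **(M2)** If $K\le n^{0.6}$, multiplying an $n\times n$ matrix by an $n\times K$ matrix costs $O(n^2K^{0.29})$.

## 3. Block Multiplicative Update

The Block Multiplicative Update (BMU) algorithm (Algorithm 1) has the parameters of QMU: a learning rate $\eta$, an initial trace $W_1$ and a maximum trace $W$. It also takes the bound $X$, a decay constant $\kappa$, a tolerance $\epsilon\in(0,1]$ and a failure probability $p\in(0,1)$.

BMU groups the trials into *blocks*. A matrix $\Theta$ accumulates the steps of earlier blocks and defines
$$\rho_\Theta=\frac{e^\Theta}{\operatorname{tr}e^\Theta},\qquad w=\min\Big(W,\frac{W_1}{n}\operatorname{tr}e^\Theta\Big).$$
Within a block we number the trials by $i$, and $\Delta_i$ is the sum of the first $i$ steps. With $a$ slightly above $1/2$, BMU approximates the prediction
$$\bar y_i=w\operatorname{tr}\big(\rho_\Theta(I+2a\Delta_{i-1})\mathbf X_i\big).\tag{1}$$
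This is a linear multiplicative update of $w\rho_\Theta$.

Two subroutines are specified in Lemmas 7 and 8. SKETCH estimates $\operatorname{tr}e^\Theta$ and returns $F$ with $\rho(F)$ approximating $\rho_\Theta$. COMPRESS approximates $\rho(F)$ using fewer columns.

---

**Algorithm 1** BMU

**Input:** $\eta,W_1,W,X,\kappa,\epsilon,p$

Set $\gamma=\epsilon/500$, $a=1/2+\gamma$, and $\xi_L=\gamma/(32L^2)$ for $L=1,2,4,\dots$

**for** stage $j=0,1,\dots$ **do**

- Set $\eta_j=2^{-j}(1+220\gamma)\eta$ and $\Theta=0$.
- **for** block $b=1,2,\dots$, starting at overall trial $t$, **do**
  - Set $\nu=\gamma b^{-1.1}$, $\xi_0=\gamma b^{-1.05}/12$, $\pi=p/(10t^2)$, $h^*=\nu/(2\ln(1/\pi))$.
  - $(\hat\tau,F)=\mathrm{SKETCH}(\Theta,b,\xi_0,\pi)$.
  - Set $\hat w=\min(W,W_1\hat\tau/n)$, $C_0=\rho(F)$, $g_0=\xi_0$, $\Delta_0=0$.
  - **for** $i=1,\dots,b$ **do**
    1. Get $\mathbf X_i$ and compute $s_i=\operatorname{tr}(C_{i-1}\mathbf X_i)/X$.
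    2. Predict $\hat y_i=\hat wXg_{i-1}\lfloor s_i/g_{i-1}\rfloor$ and get $y_i$.
    3. Set $\delta_i=y_i-\hat y_i$ for $\mathrm{BMU}_2$, or $\delta_i=\operatorname{sign}(y_i-\hat y_i)$ for $\mathrm{BMU}_1$.
    4. Set $Z_i=\eta_j\delta_i\mathbf X_i$, $z_i=\eta_j|\delta_i|X$, $\Delta_i=\Delta_{i-1}+Z_i$.
    5. If $i=b$ or $z_1+\dots+z_i>\gamma^2$, leave this loop.
    6. Let $L$ be the largest power of two dividing $i$. Let $\sigma_i$ and $q_i$ be the sums of $z_k$ and $z_k^2$ over $i-L<k\le i$. Set $h_i=32L^3q_i/\gamma$.
    7. Set $\pi_i=\xi_L^2$ if $h_i\le h^*$, and $\pi_i=\pi/b$ otherwise. Let $F_i=\mathrm{COMPRESS}(F,L,\xi_L,\pi_i)$.
    8. Set $C_i=C_{i-L}+2a\rho(F_i)(\Delta_i-\Delta_{i-L})$ and $g_i=g_{i-L}+2a\xi_L\sigma_i$.
  - $\Theta\leftarrow\Theta+\Delta_i-\big((\kappa+82\gamma)\sum_{k\le i}z_k^2+20\nu\big)I$.
  - End the stage if the sum of $z^2$ over its trials is at least $Q^*=\ln(nW/W_1)/\gamma$.

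---

Our main result is the following loss bound, together with the running time in Theorem 4.

**Theorem 1** *Let $n\ge3$, $0<W_1\le W$ and $\kappa=1/6$. Against any adaptive adversary, with probability at least $1-p$, the following hold simultaneously for all $T$, all $U\in[W_1,W]$ and all $\mathbf U\in\mathcal C_U$. Let $V=(1+\epsilon)(U+2W)/3$. If $\eta=c/((1+c)VX^2)$ with $c>0$, then*
$$\mathrm{Loss}_2(\mathrm{BMU}_2,S)\le(1+c)\mathrm{Loss}_2(\mathbf U,S)+\frac{2(1+c)UVX^2}{c}\ln\frac{nU}{W_1}.$$
*For any $\eta>0$,*
$$\mathrm{Loss}_1(\mathrm{BMU}_1,S)\le\mathrm{Loss}_1(\mathbf U,S)+\frac U\eta\ln\frac{nU}{W_1}+\frac{\eta TVX^2}{2}.$$

These are the bounds of Theorem 1 of Bylander (2011), with $V$ multiplied by $1+\epsilon$. They assume nothing about the ranks or eigenvectors of the instances, or the size of the outcomes.

The choice of $a$ explains why noncommutativity does no harm. Weighting (1) by $\eta_j\delta_i$ and summing over a block gives
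$$\sum_i\eta_j\delta_i\bar y_i=w\operatorname{tr}\Big(\rho_\Theta\Big(\sum_iZ_i+a\sum_{i\ne k}Z_iZ_k\Big)\Big),\tag{2}$$
because $\operatorname{tr}(\rho_\Theta Z_iZ_k)=\operatorname{tr}(\rho_\Theta Z_kZ_i)$ by transposition. At $a=1/2$, this contains exactly the second-order cross terms of $\exp(\sum_iZ_i)$, whatever the order of the steps. Ending the block while $\Delta_i$ is still small controls the higher-order terms.

The stages serve only to limit the running time. Without them, noisy data could force many short blocks.

## 4. Small Steps

The loss bounds of LMU do not involve $W$, provided its steps are small. BMU has the same property with a larger decay constant.

**Theorem 2** *Let $n\ge3$, $0<W_1\le W$, $\kappa=0.555$ and $\epsilon=1/1000$. Against any adaptive adversary, with probability at least $1-p$, the following hold for all $U\in[W_1,W]$, all $\mathbf U\in\mathcal C_U$, and all $T$ such that $\eta X|\delta_t|\le1/7$ for $t\le T$. If $\eta=9c/(10(1+c)UX^2)$ with $c>0$, then*
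$$\mathrm{Loss}_2(\mathrm{BMU}_2,S)\le(1+c)\mathrm{Loss}_2(\mathbf U,S)+\frac{20(1+c)U^2X^2}{9c}\ln\frac{nU}{W_1}.$$
*For any $\eta>0$,*
$$\mathrm{Loss}_1(\mathrm{BMU}_1,S)\le\mathrm{Loss}_1(\mathbf U,S)+\frac U\eta\ln\frac{nU}{W_1}+\frac{5\eta TUX^2}{9}.$$

The constants equal those of Theorem 2 of Bylander (2011). Our step condition is somewhat stronger, since his restricts only negative steps. The parameter $W$ is still present, but it affects only a logarithm in the lower-order term of the running time, so it can be set very large.

## 5. Classification

For labels $y_t\in\{-1,1\}$, let $\mathrm{Loss}_1$ denote the hinge loss $\max(0,1-y_t\hat y_t)$ summed over the trials, which bounds the number of mistakes. Here $\mathrm{BMU}_1$ uses $\delta_t=y_t$ if $y_t\hat y_t<1$, and $\delta_t=0$ otherwise.

**Theorem 3** *Let $n\ge3$, $0<W_1\le U$, $c>0$, $\kappa=1/6$, $W=(1+c)U$ and $\eta=2c/((1+\epsilon)WX^2)$. Against any adaptive adversary, with probability at least $1-p$, for all $T$ and all $\mathbf U\in\mathcal C_U$,*
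$$\mathrm{Loss}_1(\mathrm{BMU}_1,S)\le(1+c)\mathrm{Loss}_1(\mathbf U,S)+\frac{(1+\epsilon)(1+c)^2U^2X^2}{2c}\ln\frac{n(1+c)U}{W_1}.$$

Bylander's classification bound has $5/9$ in place of $(1+\epsilon)/2$ and needs a step condition, although it has no parameter $W$.

## 6. Running Time

**Theorem 4** *Let $z_{\max}=\eta X\max_{t\le T}|\delta_t|$ and*
$$H=\frac1\epsilon\ln\frac{nWT(1+z_{\max})}{W_1p}.$$
*There is an absolute constant $C$ such that, in each of the settings above and on every run, BMU processes the first $T$ trials in*
$$O\big(n^2(T/\sqrt\epsilon+H^C)\big)$$
*operations.*

Since $|\hat y_t|\le2WX$, we have $z_{\max}\le\eta X(\max_t|y_t|+2WX)$ for square loss. In the other cases $z_{\max}\le\eta X$. For fixed $\epsilon$, therefore, the total cost is within a constant factor of reading the instances, once $T$ exceeds a polylogarithmic threshold.

## 7. Conclusion

The loss bounds and linear running time of QMU and LMU do not depend on the instances commuting. BMU attains both for general symmetric instances, even when they are chosen in response to its predictions.

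Our time bound is amortized, assumes exact arithmetic, and uses fast matrix multiplication. The exponent $C$ is large, and we have not run experiments. The weight matrices need not be positive semidefinite. We leave open whether a practical algorithm can achieve the same square loss guarantee against adaptive adversaries.

## A. Appendix: Proofs

We measure progress by
$$\Psi(\Theta)=\min_{\alpha\ge0}\Big(\alpha W+\frac{W_1}ne^{-\alpha}\operatorname{tr}e^\Theta\Big),$$
which is dual to unnormalized relative entropy under the constraint that the trace is at most $W$. Write $\Lambda=\ln(nU/W_1)$. Since $n\ge3$ and $U\ge W_1$, we have $\Lambda\ge1$.

### A.1. Lemmas

Lemma 5 relates $\Psi$ to the weights and to the comparison class. Its last step follows Lemma 4 of Bylander (2011).

**Lemma 5** *For symmetric $\Theta$ and $D$, $U\in[W_1,W]$ and $\mathbf U\in\mathcal C_U$,*
$$\Psi(\Theta+D)-\Psi(\Theta)\le w\operatorname{tr}\big(\rho_\Theta(e^D-I)\big),\qquad \Psi(\Theta)-\Psi(0)\ge\operatorname{tr}(\mathbf U\Theta)-U\Lambda.$$

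**Proof:** The minimizing $\alpha$ for $\Theta$ satisfies $(W_1/n)e^{-\alpha}e^\Theta=w\rho_\Theta$. Use this $\alpha$ for $\Theta+D$ and apply $\operatorname{tr}e^{\Theta+D}\le\operatorname{tr}(e^\Theta e^D)$ (Golden, 1965; Thompson, 1965). This gives the first inequality.

Let $u=\operatorname{tr}\mathbf U$. For all real $x$,
$$\frac{W_1}ne^x\ge ux+u-u\ln\frac{nu}{W_1}.$$
Taking $x=\lambda_{\max}(\Theta)-\alpha$ and using $\alpha W\ge\alpha u$ gives $\Psi(\Theta)\ge\operatorname{tr}(\mathbf U\Theta)+u-u\ln(nu/W_1)$. Also $\Psi(0)=W_1$. The function $W_1-u+u\ln(nu/W_1)$ is convex on $[0,U]$ and is at most $U\Lambda$ at both endpoints. ∎

Lemma 6 bounds the exponential of a whole block by the expression in (2). The spare amount $\gamma q+\nu$ will pay for all approximation errors.

**Lemma 6** *Let $0<\gamma\le1/500$, $a=1/2+\gamma$ and $0\le\nu\le\gamma$. Let $Z_1,\dots,Z_r$ be symmetric, with $\|Z_i\|\le z_i$ and $z_1+\dots+z_{r-1}\le\gamma^2$. Put*
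$$\Delta=\sum_iZ_i,\qquad\Gamma=\sum_{i\ne k}Z_iZ_k,\qquad\sigma=\sum_iz_i,\qquad q=\sum_iz_i^2.$$
*Suppose that $(\kappa,\lambda)=(1/6,1/3)$, or that $(\kappa,\lambda)=(0.555,0)$ and $\sigma\le0.143$. Then*
$$\exp\big(\Delta-((\kappa+82\gamma)q+20\nu)I\big)\preceq I+\Delta+a\Gamma+(\lambda q-\gamma q-\nu)I.$$

**Proof:** In both cases $\kappa+\lambda\ge1/2$, and
$$e^{x-\kappa x^2}\le1+x+\lambda x^2\quad(|x|\le\sigma),\qquad1-\sigma+\lambda\sigma^2\ge\frac{1+\sigma^2}{16}.\tag{3}$$
The first inequality corresponds to Lemmas 7 and 8 of Bylander (2011). For the first pair, $\ln(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9+9x+3x^2)$. For the second pair,
$$x-\ln(1+x)\le x^2\Big(\frac12+\frac{|x|}3+\frac{x^2}{4(1-|x|)}\Big)\le0.555x^2.$$
The second inequality in (3) is immediate if $\sigma\le0.143$. For $\lambda=1/3$, it holds because $15/16-\sigma+13\sigma^2/48$ has negative discriminant.

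Next,
$$\|\Gamma\|\le\sigma^2-q=2\sum_iz_i\sum_{k<i}z_k\le2\gamma^2\sigma.\tag{4}$$
Let $P=I+\Delta+a\Gamma+(\lambda+3\gamma)qI$. We claim that
$$\exp(\Delta-(\kappa+2\gamma)qI)\preceq P,\qquad P\succeq\frac{1+q}{16}I.\tag{5}$$

Suppose first that $\sigma\le\gamma$. Each eigenvalue $x$ of $\Delta$ has $|x|\le\gamma$, and $q\le\gamma^2$, so
$$e^{x-\kappa q}=e^x-e^x(1-e^{-\kappa q})\le1+x+ax^2-(1-2\gamma)\kappa q.$$
Since $\Delta^2\preceq\Gamma+qI$ and $a-(1-2\gamma)\kappa\le\lambda+3\gamma$, the first part of (5) follows. The second follows from $P\succeq(1-\gamma-\gamma^2)I$.

Suppose instead that $\sigma>\gamma$. By (4), $\sigma^2-q\le2\gamma\sigma^2$. Hence $\sigma^2\le(1+3\gamma)q$ and $\|\Gamma\|\le3\gamma q$. It follows that
$$\kappa\sigma^2\le(\kappa+2\gamma)q,\qquad\lambda\sigma^2\le(\lambda+\gamma)q,\qquad a\|\Gamma\|\le2\gamma q.$$
Applying (3) to the eigenvalues of $\Delta$ gives
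$$\exp(\Delta-(\kappa+2\gamma)qI)\preceq I+\Delta+\lambda\sigma^2I\preceq P.$$
The middle matrix is at least $(1+\sigma^2)I/16$, again by (3). This proves (5).

Finally, let $s=80\gamma q+20\nu$, so that $1+s\le\frac54(1+q)$. Then
$$e^{-s}P\preceq P-\frac s{1+s}P\preceq P-\frac s{20}I=P-(4\gamma q+\nu)I.$$
Multiplying the first part of (5) by $e^{-s}$ completes the proof. ∎

Lemma 7 defines COMPRESS, using the method of Hutch++. For an integer $L\ge1$ and $\xi,\pi\in(0,1/2]$, put
$$m=2L(6/\xi)^L,\qquad x=\ln\frac{4(m+1)}\pi,$$
$$k=\lceil C_0(x+\sqrt x/\xi)\rceil,\qquad K=k+(2k+1)\lceil\log_2(2/\pi)\rceil,$$
where $C_0$ is a sufficiently large absolute constant. A *test family* is a set of at most $m$ real $n\times n$ matrices, each of spectral norm at most 1.

**Lemma 7** *Let $R\ne0$ have $n$ rows and $r\le n$ columns. $\mathrm{COMPRESS}(R,L,\xi,\pi)$ returns $F$ with at most $\min(K,r)$ columns. For any fixed test family, with probability at least $1-\pi$,*
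$$\Big|\frac{\|F\|_F^2}{\|R\|_F^2}-1\Big|\le\xi\qquad\text{and}\qquad|\operatorname{tr}((\rho(F)-\rho(R))M)|\le\xi$$
*for every $M$ in the family. It uses $O(1)$ products of $R$ or $R^\top$ with matrices of at most $\min(K,r)$ columns, and $O(n^2K^{0.38})$ other operations.*

**Proof:** If $K\ge r$, return $R$. Otherwise let $B=R^\top R$, and draw independent standard Gaussian matrices $\Omega\in\Re^{r\times(K-k)}$ and $G\in\Re^{r\times k}$. Let the columns of $Q$ be an orthonormal basis of the range of $B\Omega$. Put $\Pi=QQ^\top$ and return
$$F=R\,\big[\,Q,\ (I-\Pi)G/\sqrt k\,\big].$$
To compute $Q$, recursively orthonormalize half the columns, project the other half away from them, and recurse on that half, discarding zero columns. By (M1), this costs $O(nK^{1.38})$.

Theorem 10.5 of Halko et al. (2011), with target rank $k$ and oversampling $k+1$, states that the projector $\Pi'$ obtained in this way from $2k+1$ Gaussian columns satisfies
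$$\mathbb E\|(I-\Pi')B\|_F\le\Big(2\sum_{i>k}\lambda_i(B)^2\Big)^{1/2}.$$
The right side is at most $\sqrt{2/k}\operatorname{tr}B$. Apply Markov's inequality to each independent group of $2k+1$ columns of $\Omega$. With probability at least $1-\pi/2$, some group succeeds, and then
$$\|(I-\Pi)B\|_F\le\sqrt{8/k}\operatorname{tr}B.$$
Condition on such an $\Omega$.

Let $E=R(I-\Pi)$ and $M'=E^\top ME$, where $\|M\|\le1$. By Cauchy–Schwarz,
$$\|M'\|_F^2=\operatorname{tr}(M^\top EE^\top MEE^\top)\le\|EE^\top\|_F^2=\|(I-\Pi)B(I-\Pi)\|_F^2\le\frac8k(\operatorname{tr}B)^2.$$
Summing over the columns $g$ of $G$,
$$\operatorname{tr}((FF^\top-RR^\top)M)=\frac1k\sum_g(g^\top M'g-\operatorname{tr}M').$$
The Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that a standard Gaussian vector $v$ satisfies $|v^\top Av-\operatorname{tr}A|\le C_1(\sqrt x\|A\|_F+x\|A\|)$ with probability at least $1-2e^{-x}$, for an absolute constant $C_1$. Take $A$ block diagonal with $k$ copies of $M'$. Since $k\ge x$, the last display has absolute value at most
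$$6C_1\sqrt x\operatorname{tr}B/k\le(\xi/2)\operatorname{tr}B.$$
A union bound over the family and $M=I$ adds failure probability $\pi/2$. The case $M=I$ gives the first claim with $\xi/2$. Normalizing by $\|F\|_F^2$ instead of $\operatorname{tr}B$ then adds at most $\xi/2$ to each error. ∎

Lemma 8 defines SKETCH. It needs a bound $\beta\ge\max(1,\|\Theta\|)$. BMU supplies $\beta=1+\sum(z+z^2)$, summed over the earlier trials of the stage. This is valid because $\kappa+82\gamma\le1$ and the values of $\nu$ in a stage sum to at most $11\gamma$.

**Lemma 8** *$\mathrm{SKETCH}(\Theta,L,\xi,\pi)$ returns $\hat\tau$ and a matrix $F$ with at most $n$ columns. For any test family, which may depend on $\hat\tau$, with probability at least $1-3\pi$,*
$$\Big|\frac{\hat\tau}{\operatorname{tr}e^\Theta}-1\Big|\le2\xi\qquad\text{and}\qquad|\operatorname{tr}((\rho(F)-\rho_\Theta)M)|\le2\xi$$
*for every $M$ in the family. With $\ell=\ln(n\beta/(\xi\pi))$, the cost, including forming $\rho(F)$, is*
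$$O\big(n^2\ell^2(K^{0.64}+\sqrt\beta K^{0.29})\big).$$

**Proof:** On a positive definite matrix, $d$ Lanczos steps from a random start underestimate the largest eigenvalue by a relative error above $\varepsilon'$ with probability at most $1.648\sqrt n\,e^{-\sqrt{\varepsilon'}(2d-1)}$ (Kuczyński & Woźniakowski, 1992). Apply this to $\Theta+2\beta I$ with $\varepsilon'=1/(3\beta)$, and locate the Lanczos estimate within 1 by bisection. In $O(n^2\sqrt\beta\ell^2)$ operations we obtain $\mu$ such that, with probability at least $1-\pi$,
$$\lambda_{\max}(\Theta)\le\mu\le\lambda_{\max}(\Theta)+2.$$
On this event, $A=(\Theta-\mu I)/2$ has spectrum in $[-2\beta,0]$, and $\operatorname{tr}e^{2A}\ge e^{-2}$.

Below we choose a polynomial $R$ in $A$ with $\|R-e^A\|\le\xi/(50n)$. Then
$$\|R^2-e^{2A}\|_1\le0.06\,\xi\le(\xi/2)\operatorname{tr}e^{2A}.$$
Thus $e^\mu\|R\|_F^2$ estimates $\operatorname{tr}e^\Theta$ with relative error at most $\xi/2$, and $\|\rho(R)-\rho_\Theta\|_1\le\xi$.

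If $K>n^{0.6}$ or $\beta>n^2$, let $N$ be the least power of two exceeding $\max(2\beta,50n/\xi)$, and compute $R=(I+A/N)^N$ by repeated squaring. This is accurate enough, because $|e^{-s}-(1-s/N)^N|\le1/N$ on $[0,N]$. Return $F=R$ and $\hat\tau=e^\mu\|R\|_F^2$. The cost $O(n^{2.38}\ell)$ is within the stated bound.

Otherwise use the Chebyshev construction of Sachdeva & Vishnoi (2014). The matrix $Y=I+A/\beta$ has spectrum in $[-1,1]$, and
$$e^A=\sum_{i\ge0}e^{-\beta}\frac{\beta^i}{i!}\sum_{h=0}^i2^{-i}\binom ih\mathcal T_{|2h-i|}(Y),$$
where the Chebyshev polynomials $\mathcal T_d$ are bounded by 1 on $[-1,1]$. By the Poisson and binomial tail bounds, it suffices to keep $i\le i_0=O(\beta+\ell)$ and $|2h-i|\le d=O(\sqrt\beta\ell)$. Each retained weight follows from a neighboring one in $O(1)$ operations, so the coefficients cost $O(i_0d)=O(n^2\sqrt\beta\ell^2)$. By the three-term recurrence and (M2), applying $R$ to $K$ columns costs $O(dn^2K^{0.29})$.

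Run COMPRESS on $R$ twice, independently, obtaining $F'$ and $F$. Return $\hat\tau=e^\mu\|F'\|_F^2$ and $F$. Apply Lemma 7 to each run, conditioning on $\mu$ and $F'$ for the second. ∎

Lemma 9 shows that the errors in the predictions fit within the spare amount in Lemma 6.

**Lemma 9** *Against any adaptive adversary, with probability at least $1-p$, the first $r$ trials of every block satisfy, for every $r$,*
$$\sum_{i\le r}\eta_j|\delta_i|\,|\hat y_i-\bar y_i|\le w(\gamma q+\nu),\qquad\text{where }q=\sum_{i\le r}z_i^2.$$

**Proof:** Fix the adversary's random choices, so that its moves are functions of the predictions. Condition on everything before a given block.

Call an execution of steps 6–8 at index $l$ a *node*, of *length* $L=L(l)$. It is *light* if $h_l\le h^*$ and *heavy* otherwise. Unrolling step 8 writes $C_{i-1}$ as $\rho(F)$ plus terms for nodes whose intervals $(l-L,l]$ partition $(0,i-1]$. Node $l$ appears exactly when $l<i\le l+L$, and we then call it *active*. Its term contributes at most $2a\sigma_l$ to $|s_i|$. Since the active $\sigma_l$ sum to at most $\gamma^2$, both $s_i$ and its rounded value always lie in $[-2,2]$.

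*Test family for SKETCH.* Given $\hat\tau$, the earlier predictions of the block determine $\mathbf X_i$, $\Delta_{i-1}$ and $g_{i-1}\ge\xi_0$. The next prediction therefore has at most $4/\xi_0+2\le6/\xi_0$ possible values. Over all resulting histories, the matrices
$$\mathbf X_i/X\qquad\text{and}\qquad\Delta_{i-1}\mathbf X_i/(\gamma^2X)$$
number at most $2b(6/\xi_0)^b$. They form a test family depending only on $\hat\tau$, so the conclusion of Lemma 8 holds for them except with probability $3\pi$.

*Test family for a node.* Condition on everything before $F_l$ is drawn. At a trial $i\in(l,l+L]$, the predictions since trial $l$ determine $\mathbf X_i$, $g_{i-1}$, $\operatorname{tr}(C_{l-L}\mathbf X_i)$ and
$$D=2a\sum_{l'\ge l\text{ active}}\sigma_{l'}.$$
The rest of $s_i$ lies in $[-D,D]$. These nodes have length at most $L$, so $g_{i-1}\ge\xi_LD$. Hence the prediction has at most $2/\xi_L+2\le6/\xi_L$ possible values, whatever $F_l$ and the later draws are. Over all resulting histories, the matrices
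$$(\Delta_l-\Delta_{l-L})\mathbf X_i/(\sigma_lX)$$
form a test family that is fixed before $F_l$ is drawn.

Let $B_l=1$ if the conclusion of Lemma 7 fails for this family, and $B_l=0$ otherwise. (Set $B_l=0$ if $\sigma_l=0$ or $F=0$.) Then $B_l$ is determined as soon as $F_l$ is drawn, and its conditional mean given the past is at most $\pi_l$.

*Failed nodes.* Except with probability $\pi$, every heavy node has $B_l=0$. For a light node, $h_l/h^*\le1$ is known before the draw, so
$$\mathbb E\big[e^{B_lh_l/h^*}\mid\text{past}\big]\le1+\xi_L^2(e^{h_l/h^*}-1)\le e^{2\xi_L^2h_l/h^*}.$$
Thus $\exp\big(\sum_{l\text{ light}}(B_l-2\xi_L^2)h_l/h^*\big)$ is a nonnegative supermartingale starting at 1. By the maximal inequality, it ever exceeds $1/\pi$ with probability at most $\pi$.

Nodes of equal length have disjoint intervals, and $\sum_L1/L=2$. Therefore $\sum_{l<r}q_l/L(l)\le2q$. Outside the failure events, for every $r$,
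$$\sum_{l<r}B_lh_l\le\sum_{l<r}\frac{\gamma q_l}{16L(l)}+h^*\ln\frac1\pi\le\frac{\gamma q}8+\frac\nu2.\tag{6}$$
The block's failure probability is at most $5\pi=p/(2t^2)$. Summing over all possible starting trials $t$ gives at most $p$. Assume from now on that none of these failures occurs.

*Total error.* Measured in units of $wX$, the error in $\hat y_i$ has four parts:

- Replacing $w$ by $\hat w$ contributes at most $4\xi_0$.
- Rounding contributes at most $\xi_0+2a\sum_{l\text{ active}}\xi_L\sigma_l$.
- Replacing $\rho_\Theta$ by $\rho(F)$ contributes at most $2\xi_0(1+2a\gamma^2)\le3\xi_0$.
- Replacing $\rho(F)$ by the $\rho(F_l)$ contributes at most $2a\sum_{l\text{ active}}\sigma_l(\xi_L+2B_l)$.

Hence
$$|\hat y_i-\bar y_i|\le wX\Big(8\xi_0+4\sum_{l\text{ active}}\sigma_l(\xi_L+B_l)\Big).$$
Let $q_l^+$ be the sum of $z_i^2$ over $l<i\le\min(l+L,r)$. These intervals are also disjoint for nodes of equal length, so $\sum_{l<r}q_l^+/L(l)\le2q$. By Cauchy–Schwarz, the left side of the lemma divided by $w$ is at most
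$$8\xi_0\sqrt{bq}+\sum_{l<r}4\xi_LL\sqrt{q_lq_l^+}+\sum_{l<r}4B_lL\sqrt{q_lq_l^+}.$$
The first term is at most $\gamma q/4+64b\xi_0^2/\gamma\le\gamma q/4+\nu/2$. The second is at most $\sum_l\gamma(q_l+q_l^+)/(16L)\le\gamma q/4$. For the third, use
$$4L\sqrt{q_lq_l^+}\le\frac{\gamma q_l^+}{8L}+h_l$$
and (6) to obtain at most $3\gamma q/8+\nu/2$. The total is at most $\gamma q+\nu$. ∎

Lemma 10 is the inequality from which all the loss bounds follow.

**Lemma 10** *Let $V=(1+\epsilon)(U+2W)/3$ if $\kappa=1/6$, and let $V=10U/9$ under the conditions of Theorem 2. On the event of Lemma 9, for all $U\in[W_1,W]$ and $\mathbf U\in\mathcal C_U$, with $u_t=\operatorname{tr}(\mathbf U\mathbf X_t)$,*
$$\sum_{t\le T}\delta_t(u_t-\hat y_t)\le\frac{U\Lambda}\eta+\frac{\eta VX^2}2\sum_{t\le T}\delta_t^2.$$

**Proof:** For the analysis, end the last block at trial $T$. Step 5 ensures that all but the last step of each block sum to at most $\gamma^2$. Under the conditions of Theorem 2, also $\sigma\le\gamma^2+(1+220\gamma)/7\le0.143$. So Lemma 6 applies to every block.

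For a block that changes $\Theta$ to $\Theta'$, Lemmas 5 and 6, identity (2) and Lemma 9 give
$$\Psi(\Theta')-\Psi(\Theta)\le\sum_i\eta_j\delta_i\bar y_i+w(\lambda q-\gamma q-\nu)\le\sum_i\eta_j\delta_i\hat y_i+\lambda Wq.$$
Let $Q_j$ be the sum of $z^2$ over stage $j$. Add this inequality over the blocks of the stage, and apply the second part of Lemma 5 with $\sum\nu\le11\gamma$:
$$\eta_j\sum_{t\text{ in stage }j}\delta_t(u_t-\hat y_t)\le(1+220\gamma)U\Lambda+(\kappa U+\lambda W+82\gamma U)Q_j.$$

Divide by $\eta_j$. For $j=0$, the first term becomes $U\Lambda/\eta$. For $j\ge1$, the previous stage finished, so $\Lambda\le\gamma Q^*\le\gamma Q_{j-1}$, and the first term becomes at most $4\gamma UQ_{j-1}/\eta_{j-1}$. Since $\sum_jQ_j/\eta_j\le\eta_0X^2\sum_t\delta_t^2$, adding over the stages gives
$$\sum_t\delta_t(u_t-\hat y_t)\le\frac{U\Lambda}\eta+(1+220\gamma)(\kappa U+\lambda W+86\gamma U)\,\eta X^2\sum_t\delta_t^2.$$
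Finally, $U\le2(\kappa U+\lambda W)$ and $(1+220\gamma)(1+172\gamma)\le1+500\gamma=1+\epsilon$. In both cases $(1+\epsilon)(\kappa U+\lambda W)\le V/2$. ∎

### A.2. Proof of Theorems 1 and 2: Regression Bounds

For square loss, $\delta_t=y_t-\hat y_t$, and
$$\delta_t(u_t-\hat y_t)=\delta_t^2-\delta_t(y_t-u_t)\ge\Big(1-\frac1{2(1+c)}\Big)\delta_t^2-\frac{1+c}2(y_t-u_t)^2.$$
In both theorems $\eta VX^2=c/(1+c)$. Lemma 10 therefore gives
$$\tfrac12\mathrm{Loss}_2(\mathrm{BMU}_2,S)\le\tfrac{1+c}2\mathrm{Loss}_2(\mathbf U,S)+U\Lambda/\eta.$$
Substituting $\eta$ and the appropriate $V$ proves the square loss bounds.

For absolute loss, $\delta_t(u_t-\hat y_t)\ge|y_t-\hat y_t|-|y_t-u_t|$ and $\delta_t^2\le1$. Both bounds follow directly from Lemma 10. ∎

### A.3. Proof of Theorem 3: Classification Bound

We scale the comparator as in Bylander (2011), who credits Auer et al. (2002). Whenever $\delta_t\ne0$,
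$$\delta_t((1+c)u_t-\hat y_t)=(1-y_t\hat y_t)-(1+c)(1-y_tu_t)+c.$$
On the other trials BMU has no loss. So the sum of the left sides is at least
$$\mathrm{Loss}_1(\mathrm{BMU}_1,S)-(1+c)\mathrm{Loss}_1(\mathbf U,S)+c\sum_t\delta_t^2.$$
Apply Lemma 10 to $(1+c)\mathbf U\in\mathcal C_W$. Here $V=(1+\epsilon)W$ and $\eta VX^2/2=c$, so the terms $c\sum_t\delta_t^2$ cancel. The remaining term $(W/\eta)\ln(nW/W_1)$ is the one in the theorem. ∎

### A.4. Proof of Theorem 4: Running Time

Apart from nodes and calls to SKETCH, each trial costs $O(n^2)$.

*Light nodes.* By Lemma 7 and (M1), a node costs $O(n^2K^{0.38})$, provided step 8 multiplies $F_i^\top$ by $\Delta_i-\Delta_{i-L}$ first. A light node of length $L$ has
$$K=O\big(L^{2.5}\gamma^{-1}\ln^2(2L/\gamma)\big),$$
so it costs $O(n^2L^{0.96}/\sqrt\gamma)$. There are at most $T/L$ nodes of length $L$. Summing over powers of two gives $O(n^2T/\sqrt\epsilon)$.

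*Heavy nodes.* A heavy node costs at most $n^2L^{0.96}H^{O(1)}$. In block $b$, there are at most $b/L$ of length $L$. Each has $\sigma_l^2\ge q_l>\gamma h^*/(32L^3)$, while their $\sigma_l$ sum to at most 1. So there are also at most $L^{1.5}b^{0.55}H^{O(1)}$ of them. Considering $L\le b^{1/8}$ and $L>b^{1/8}$ separately,
$$\min\big(L^{2.46}b^{0.55},\ bL^{-0.04}\big)\le b^{0.995}.$$
There are $O(H)$ lengths, so the heavy nodes of block $b$ cost at most $n^2b^{0.995}H^{O(1)}$ in total.

*Blocks.* Consider a stage with $T_j$ trials. Before its last block, $\sum z^2<Q^*$, and hence $\sum z\le\sqrt{Q^*T_j}$. At most $\sqrt{Q^*T_j}/\gamma^2$ of those blocks end because their steps sum to more than $\gamma^2$. Blocks that end because $i=b$ have distinct lengths, so there are at most $\sqrt{2T_j}$ of them. Thus the number of blocks, and every value of $b$ and $\beta$, is at most $\sqrt{T_j}\,H^{O(1)}$.

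SKETCH is called with $K\le b^{1.55}H^{O(1)}$. By Lemma 8, each call costs at most
$$n^2\big(b^{0.992}+\sqrt\beta\,b^{0.45}\big)H^{O(1)}.$$
All sketches and heavy nodes of the stage therefore cost at most
$$n^2T_j^{0.9975}H^{O(1)}\le n^2\big(T_j+H^{O(1)}\big),$$
by Young's inequality.

*Stages.* Stage $j$ can finish only if $1\le Q^*\le4^{1-j}Tz_{\max}^2$. So there are $O(H)$ stages, and adding their costs proves the theorem. ∎
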